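# A Short Proof of the Return Formula in Distributional LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional policy evaluation asks for the law of a random return and not only for its mean. For the discounted linear quadratic regulator (LQR), Wang, Gao, Wang, Zavlanos, Abate and Johansson found an explicit series in the disturbances that solves the random variable Bellman equation. They verified it by substitution and regrouping. We give a simpler proof. Completing one square shows that the series equals the discounted cost along almost every sample path, and the Bellman equation follows by splitting off the first stage cost. The proof includes convergence of the series. It needs only a logarithmic moment of the disturbance, which is also necessary for a finite return. The same calculation shows that the quadratic form of the truncated return is always positive definite.

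**Index Terms.** Distributional LQR, random return, Bellman equation, completion of squares.

## I. Introduction

In reinforcement learning, the discounted cost of running a policy is a random variable. The distributional approach [1] studies its law through a Bellman equation that holds in distribution. Explicit solutions of this equation are rare. An exception is LQR, for which Wang *et al.* [2], [3] obtained a solution made of a quadratic term and three random series. Their proof checks the formula but does not show where it comes from. This suggests the following question:

> *Can the formula be read directly from the cost of a trajectory?*

We show that it can. The three series are the pieces of one expanded square, and once they are put back together the Lyapunov equation turns the formula into the sum of the stage costs.

### A. Related Work

The formula is Theorem 1 of both [2] and its extended version [3], with the same proof. That proof inserts the random successor state into the formula, expands the result and sorts it into three groups, one containing a double sum. It then re-indexes each group against a relabelled noise sequence. Convergence of the series is not discussed.

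Two later papers build on the formula by citation. Teng *et al.* [4] write its truncation as a quadratic form. They prove positive definiteness for scalar systems and under a diagonal dominance assumption, and ask for a necessary and sufficient condition. Teng, Wang and Gao [5] compute the exact variance for symmetric disturbances.

The tools we use are classical. Completing squares along a trajectory is a standard device in stochastic control [6, Ch. 8], and it is used in [7] to prove a central limit theorem for the undiscounted LQR cost. The same discounted telescoping underlies potential-based reward shaping [8]. Splitting off the first stage is the usual derivation of the distributional Bellman equation [1]. Logarithmic moment conditions are familiar from random difference equations [9], and appear in [10] for distributional Bellman equations with finitely many states.

### B. Contributions

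1. We prove the main theorem of [3] by identifying the formula with the random return path by path (Theorem 1). The algebra consists of one completed square and one index shift. The proof also establishes absolute convergence, under a weaker moment assumption.
2. We record what follows at once from the same calculation: a variance bound (Corollary 1), an answer to the question in [4] and the necessity of the moment assumption (Proposition 1), and the partially observable case (Corollary 2).

The closest earlier step is [5, Proposition 2], which merges two of the three series by means of a state sequence in order to compute the variance. This is the first equality in our display (10). It is not used there to complete the square or to prove the fixed-point property.

### C. Organisation and Notations

Section II sets up the problem and Section III states the results. Section IV treats partial observations and Section V concludes. The proofs are in the Appendix, and they use no result of [2]–[5]. References to [3] are to the arXiv version of January 2024.

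We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. A matrix is *stable* if its spectral radius is less than one. For symmetric $M\ge0$, let $\|z\|_M^2=z^{\rm T}Mz$. The symbol $\overset{D}{=}$ means equality in distribution, and $\log^+a=\log\max\{1,a\}$. Empty sums are zero.

## II. Problem Statement

The system is $x_{k+1}=Ax_k+Bu_k+w_k$, with state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^p$. The disturbances $w=(w_0,w_1,\dots)$ are independent and identically distributed (i.i.d.) with law $\mathcal D$. In [3], $\mathcal D$ is any law with bounded moments. We need only

$$
\mathbb E\big[\log^+\|w_0\|\big]<\infty, \tag{1}
$$

which holds as soon as one moment of positive order is finite. The law need not be centred or have a density.

### A. Classical Discounted LQR

Fix weights $Q,R>0$, a discount factor $\gamma\in(0,1)$ and a policy $u_k=Kx_k$. Put $A_K=A+BK$ and $Q_K=Q+K^{\rm T}RK$. The closed loop is

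$$
x_{k+1}=A_Kx_k+w_k,\qquad x_0=x, \tag{2}
$$

and the stage cost is $\|x_k\|_{Q_K}^2$. If $A_K$ is stable, the Lyapunov equation

$$
P=Q_K+\gamma A_K^{\rm T}PA_K \tag{3}
$$

has the unique solution $P=\sum_{j\ge0}\gamma^j(A_K^j)^{\rm T}Q_KA_K^j$. In particular, $P$ is symmetric and $P\ge Q_K>0$.

### B. Distributional LQR

The random return is

$$
G^K(x)=\sum_{k=0}^\infty\gamma^k\|x_k\|_{Q_K}^2. \tag{4}
$$

A measurable function $g(x;w)$ is a *fixed-point solution of the random variable Bellman equation* if, for every $x$,

$$
g(x;w)\overset{D}{=}x^{\rm T}Q_Kx+\gamma\,g(A_Kx+v;\,w), \tag{5}
$$

where $v\sim\mathcal D$ is independent of $w$. This is the meaning used in [3, Appendix A]. There, $w$ is an auxiliary i.i.d. sequence with law $\mathcal D$. Since (5) involves only the law of $w$, we may take $w$ to be the sequence that drives (2).

## III. Main Results on Distributional LQR

### A. Characterisation of the Random Return

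The last assertion of the following theorem is [3, Theorem 1]. The proof is in Appendix A.

**Theorem 1.** *Let $A_K$ be stable, let $P$ solve (3), and assume (1). Define*

$$
\begin{aligned}
\Phi(x;w)={}&x^{\rm T}Px+2\sum_{k=0}^\infty\gamma^{k+1}w_k^{\rm T}PA_K^{k+1}x+\sum_{k=0}^\infty\gamma^{k+1}w_k^{\rm T}Pw_k\\
&+2\sum_{k=1}^\infty\gamma^{k+1}w_k^{\rm T}P\sum_{\tau=0}^{k-1}A_K^{k-\tau}w_\tau .
\end{aligned} \tag{6}
$$

*Almost surely, for all $x$, the three series converge absolutely and $\Phi(x;w)=G^K(x)$. Moreover, $\Phi$ is a fixed-point solution of (5).*

The formula has a direct interpretation. Without noise, the cost from a state $z$ is $\|z\|_P^2$. The disturbance $w_k$ moves the next state from $A_Kx_k$ to $A_Kx_k+w_k$, and so changes the noise-free cost from that time on by

$$
\|A_Kx_k+w_k\|_P^2-\|A_Kx_k\|_P^2 .
$$

Expression (6) is the initial forecast $\|x\|_P^2$ plus the discounted sum of these corrections.

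**Remark 1.** Verifying (5) by substitution shows that $\Phi$ is *a* fixed point. To conclude from this that $\Phi$ has the law of the return, one would also need a uniqueness theorem. The identity $\Phi=G^K$ makes that step unnecessary.

### B. Bounded Variance of the Random Return

Moments of (6) can now be estimated from (4). This recovers [3, Theorem 2] without its assumptions $\mathbb E[w_0]=0$ and $\|A_K\|<1$. For symmetric disturbances, the exact value is given in [5]. The proof is in Appendix B.

**Corollary 1.** *Let $A_K$ be stable and $\mathbb E\|w_0\|^4\le\sigma_4^4<\infty$. With $S=\sum_{j\ge0}\|A_K^j\|$,*

$$
\operatorname{Var}\big[\Phi(x;w)\big]\le\frac{\|Q_K\|^2S^4\max\{\|x\|,\sigma_4\}^4}{(1-\gamma)^2}.
$$

### C. Truncation of the Random Return

For $N\ge1$, let $\Phi_N(x;w)$ be (6) with each sum over $k$ stopped at $N-1$. This is the model-based approximation of [3]. It is a quadratic polynomial in $Z=(w_0^{\rm T},\dots,w_{N-1}^{\rm T})^{\rm T}$. As in [4], let $H_N$ be the symmetric matrix of its quadratic part, so that $\Phi_N(0;w)=Z^{\rm T}H_NZ$. The next result is proved in Appendix C.

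**Proposition 1.** *Let $A_K$ be stable and let $\mathcal D$ be arbitrary.*

*(i) For all $x$, $w$ and $N\ge1$,*

$$
\Phi_N(x;w)=\sum_{k=0}^{N-1}\gamma^k\|x_k\|_{Q_K}^2+\gamma^N\|x_N\|_P^2. \tag{7}
$$

*(ii) The matrix $H_N$ is positive definite for every $N\ge1$.*

*(iii) If (1) fails, then almost surely, for all $x$,*

$$
\lim_{N\to\infty}\Phi_N(x;w)=G^K(x)=+\infty. \tag{8}
$$

Part (ii) answers the question in [4]: no additional condition is needed. Part (iii) shows that Theorem 1 covers every i.i.d. disturbance for which the return is finite. For the remaining laws, if (6) is read as $\lim_N\Phi_N$, then $\Phi=G^K$ and (5) still hold, with both sides infinite.

## IV. Extension to Partially Observable Systems

Suppose that only $y_k=Cx_k+s_k$ is measured. As in [3], use the control $u_k=K\hat x_k$ with the observer $\hat x_{k+1}=A\hat x_k+Bu_k+L(y_k-C\hat x_k)$. Set

$$
\bar x_k=\begin{bmatrix}x_k\\x_k-\hat x_k\end{bmatrix},\qquad
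\bar w_k=\begin{bmatrix}w_k\\w_k-Ls_k\end{bmatrix},
$$

$$
\bar A=\begin{bmatrix}A_K&-BK\\0&A-LC\end{bmatrix},\qquad
\bar Q=\begin{bmatrix}Q_K&-K^{\rm T}RK\\-K^{\rm T}RK&K^{\rm T}RK\end{bmatrix}.
$$

Then $\bar x_{k+1}=\bar A\bar x_k+\bar w_k$, and the stage cost is $\|\bar x_k\|_{\bar Q}^2$. The matrix $\bar Q\ge0$ may be singular, but Appendix A does not use definiteness. Linear maps preserve (1), so the same proof gives the following form of [3, Corollary 1].

**Corollary 2.** *Let $\bar A$ be stable, and let the pairs $(w_k,s_k)$ be i.i.d. with a finite logarithmic moment. Then Theorem 1 holds with $(x,w,A_K,Q_K)$ replaced by $(\bar x_0,\bar w,\bar A,\bar Q)$ in (2)–(6), and with $\mathcal D$ the law of $\bar w_0$.*

## V. Conclusions

The explicit solution of the Bellman equation in distributional LQR is the discounted cost itself, written as a noise-free forecast plus one correction per disturbance. This gives a short proof of the fixed-point theorem for every disturbance law with a finite return. It also identifies the truncated formula as a finite-horizon cost with terminal weight $P$. We have not revisited the sensitivity and approximation error bounds of [3], for which (7) may be a convenient starting point.

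## Appendix

### A. Proof of Theorem 1

Iterating (2) gives

$$
A_Kx_k=A_K^{k+1}x+\sum_{\tau=0}^{k-1}A_K^{k-\tau}w_\tau. \tag{9}
$$

*Convergence.* Fix $r\in(1,\gamma^{-1/2})$. By (1),

$$
\sum_{k\ge0}\mathbb P(\|w_k\|>r^k)\le1+\frac{\mathbb E[\log^+\|w_0\|]}{\log r}<\infty,
$$

so $\|w_k\|=O(r^k)$ almost surely by the Borel–Cantelli lemma. Fix any such sequence $w$ and any $x$. The powers of $A_K$ are bounded, so both terms on the right of (9) are $O(r^k)$, and by (2) so is $x_k$. Hence every series in (6) and (10) has $k$-th term $O((\gamma r^2)^k)$ and converges absolutely.

*Identity.* Using in turn (9), (2), an index shift and (3),

$$
\begin{aligned}
\Phi(x;w)&=\|x_0\|_P^2+\sum_{k\ge0}\gamma^{k+1}\big(2w_k^{\rm T}PA_Kx_k+\|w_k\|_P^2\big)\\
&=\|x_0\|_P^2+\sum_{k\ge0}\gamma^{k+1}\big(\|x_{k+1}\|_P^2-\|A_Kx_k\|_P^2\big)\\
&=\sum_{k\ge0}\gamma^k\big(\|x_k\|_P^2-\gamma\|A_Kx_k\|_P^2\big)
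=\sum_{k\ge0}\gamma^k\|x_k\|_{Q_K}^2 .
\end{aligned} \tag{10}
$$

*Fixed point.* The sequence $w'=(w_1,w_2,\dots)$ is also $O(r^k)$ and drives the trajectory $x_1,x_2,\dots$, so (10) applies to it too. Splitting off the term $k=0$ therefore gives

$$
\Phi(x;w)=x^{\rm T}Q_Kx+\gamma\,\Phi(A_Kx+w_0;\,w').
$$

Since $(w_0,w')\overset{D}{=}(v,w)$, this proves (5). ∎

### B. Proof of Corollary 1

Stability gives $S<\infty$. Minkowski's inequality, applied to $x_k=A_K^kx+\sum_{j=0}^{k-1}A_K^jw_{k-1-j}$, yields $(\mathbb E\|x_k\|^4)^{1/4}\le S\max\{\|x\|,\sigma_4\}$. By (10) and Minkowski's inequality again,

$$
\big(\mathbb E[\Phi(x;w)^2]\big)^{1/2}\le\|Q_K\|\sum_{k\ge0}\gamma^k\big(\mathbb E\|x_k\|^4\big)^{1/2}\le\frac{\|Q_K\|S^2\max\{\|x\|,\sigma_4\}^2}{1-\gamma}.
$$

The variance is at most the second moment. ∎

### C. Proof of Proposition 1

(i) Repeat (10) with the sums restricted to $k<N$. The index shift now leaves the extra term $\gamma^N\|x_N\|_P^2$, which gives (7).

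(ii) Take $x=0$ in (7). Since $Q_K,P>0$, we have $Z^{\rm T}H_NZ\ge0$, with equality only if $x_0=\dots=x_N=0$. In that case $w_k=x_{k+1}-A_Kx_k=0$ for all $k<N$, so $Z=0$.

(iii) Let $c=\frac12\log(1/\gamma)$. If (1) fails, then

$$
\sum_{k\ge0}\mathbb P\big(\gamma^{k/2}\|w_k\|>1\big)=\sum_{k\ge0}\mathbb P\big(\log^+\|w_0\|>ck\big)\ge\frac{\mathbb E[\log^+\|w_0\|]}{c}=\infty.
$$

By independence and the second Borel–Cantelli lemma, almost surely $\gamma^{k/2}\|w_k\|>1$ for infinitely many $k$. On this event $\gamma^{k/2}x_k$ cannot tend to zero for any initial state, because $w_k=x_{k+1}-A_Kx_k$. Since $Q_K>0$, the series (4) diverges. By (7), $\Phi_N$ is at least the sum of the first $N$ terms of (4), which proves (8). ∎
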